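\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,times,hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wh}[1]{\widehat{#1}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}

\title[A maximum principle for random Markov matrices]{A maximum principle for the principal eigenvectors of random Markov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the continuous-time random walk on $n$ vertices that jumps from $i$ to $j$ at rate $\theta_i X_{i,j}$, where the vertex weights $\theta_i$ are arbitrary positive numbers and the edge weights $X_{i,j}$ are i.i.d., non-negative, and not a.s.\ zero. Calvert, den Hollander, and Randall proved that, if the edge weights have a finite moment of order greater than four, then the invariant distribution is a.s.\ polynomially close in total variation to the normalized reciprocals of the vertex weights, and to those of the exit rates. We give a short, self-contained proof. Its main step is to add the balance equations at two extremal vertices, and its only probabilistic input is one estimate for sums of i.i.d.\ variables. For $0 \leq a < 1/2$, the proof gives an entrywise relative error of $o(n^{-a})$ a.s., provided that the edge weights have a finite moment of order $2/(1-a)$. It therefore also recovers a recent strengthening due to Calvert.
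\end{abstract}

\maketitle

\section{Introduction and main result}

\noindent
{\bf Background.} A non-negative $n \times n$ matrix $A$ with positive row sums defines a Markov generator and a Markov kernel,
\[
Q = A - D \quad \text{and} \quad P = D^{-1} A,
\]
where $D$ is diagonal with $D_{i,i} = \sum_j A_{i,j}$. Their invariant distributions are the probability vectors that satisfy $\pi_Q Q = 0$ and $\pi_P P = \pi_P$. Without reversibility, these equations rarely have a usable explicit solution, so one looks for approximations that hold when $A$ is large and random.

For $A$ with i.i.d.\ entries, Bordenave, Caputo, and Chafa{\"i} asked about the behavior of $\pi_P$ in \cite{BCC12}, and showed in \cite{BCC14} that $\pi_Q$ is asymptotically uniform when the entries have a finite fourth moment. Calvert, den Hollander, and Randall \cite{CHR25} allowed each row of $A$ to carry an arbitrary positive weight. Assuming slightly more than four moments, they found that $\pi_Q$ is then nearly proportional to the reciprocals of the exit rates. Calvert \cite{Cal26} has since lowered the assumption to two moments and strengthened the conclusion to an entrywise one. Both of these papers pass to the embedded jump chain and estimate the entries of a power of its kernel.

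\medskip\noindent
{\bf Goal.} We aim to prove the main theorem of \cite{CHR25} directly from two of the $n$ equations in $\pi_Q Q = 0$. The proof involves no jump chain, no matrix power or inverse, and no quoted concentration inequality or law of large numbers.

\medskip\noindent
{\bf Model.} We use the setting of \cite{CHR25}. Let $\mathcal{L}$ be a law on $[0,\infty)$ other than the point mass at $0$, and let the edge weights $(X_{i,j})_{i,j \geq 1}$ be i.i.d.\ with law $\mathcal{L}$. The vertex weights $(\theta_i)_{i \geq 1}$ are positive and otherwise unrestricted. In particular, they may be random and may depend on the edge weights. For $i,j \in [n] = \{1,\dots,n\}$, set
\[
A_{i,j} = \theta_i X_{i,j} \quad \text{and} \quad q_i = \sum_{j:\, j \neq i} A_{i,j},
\]
so that $q_i$ is the exit rate of $i$. The jump chain has kernel $\wh{Q}$, where $\wh{Q}_{i,j} = A_{i,j}/q_i$ for $j \neq i$ and $\wh{Q}_{i,i} = 0$. We write $\nu_q$ and $\nu_\theta$ for the distributions on $[n]$ with $\nu_q(i) \propto 1/q_i$ and $\nu_\theta(i) \propto 1/\theta_i$.

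\medskip\noindent
{\bf Main results.} The first result concerns the continuous-time walk.

\begin{theorem}\label{thm:Q}
Let $0 \leq a < \frac12$, and suppose that $\mathcal{L}$ has a finite moment of order $2/(1-a)$. Then $Q$ is a.s.\ irreducible for all large $n$, and
\begin{equation}\label{eq:main}
\max_{i \in [n]} \left| \frac{\pi_Q(i)}{\nu(i)} - 1 \right| = o(n^{-a}) \quad \mathrm{a.s.}, \qquad \nu \in \{\nu_q, \nu_\theta\}.
\end{equation}
In particular, if $\mathcal{L}$ has a finite fourth moment, then, for every $a < \frac12$,
\begin{equation}\label{eq:tv}
\| \pi_Q - \nu \|_{\mathrm{TV}} = O(n^{-a}) \quad \mathrm{a.s.}, \qquad \nu \in \{\nu_q, \nu_\theta\}.
\end{equation}
\end{theorem}

The main theorem of \cite{CHR25}, Theorem 1.2 there, is \cref{eq:tv} for laws with a finite moment of order $p > 4$ and for $a < \min\{\frac12, 1 - \frac4p\}$. It is thus contained in \cref{thm:Q}. The gain over that statement is essentially due to Calvert \cite{Cal26}, who obtained \cref{eq:main} for $a = 0$, as well as the rate $O(n^{-a})$ for $a < \min\{\frac12, 1 - \frac2p\}$ under a finite moment of order $p > 2$. \cref{thm:Q} adds only the endpoint $a = 1 - \frac2p$ for $2 < p < 4$. Our contribution is the proof.

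To see why the theorem holds, put $h_i = \theta_i \pi_Q(i)$. If each row sum of $X$ were equal to the corresponding column sum, then the balance equation at $i$ would make $h_i$ a weighted average of $h$ over the in-neighbors of $i$, and $h$ would be constant by the maximum principle. In our model these sums are nearly equal. Hence $h$ is close to its maximum on most in-neighbors of a maximizing vertex, and close to its minimum on most in-neighbors of a minimizing vertex. But these two vertices share a positive fraction of their in-neighbors, so the maximum is close to the minimum. Lemma~\ref{lem:max} expresses this as a deterministic inequality.

This inequality replaces the analysis of $\wh{Q}$ in the earlier proofs. In \cite{CHR25}, the entries of $\wh{Q}^2$ are controlled by a conditional application of Bernstein's inequality, which requires $\ell^2$ and $\ell^\infty$ bounds on the rows of $\wh{Q}$. The strong law of Bai and Yin \cite[Lemma 2]{BY93} and the Fuk--Nagaev inequality are further inputs. In \cite[Appendices A--C]{Cal26}, a union bound over pairs of vertex sets is used to count paths of length three. This yields a Doeblin minorization of $\wh{Q}^3$, which is combined with an estimate of the column sums of $\wh{Q}^3$ and a Neumann series. For independent weights with a finite third moment, \cite[Section III.A]{Cal26} has a shorter argument, given without a rate, which invokes a uniform strong law for the $n^2$ sums of products $\sum_j X_{i,j} X_{j,k}$. We need no such law. Our rate comes from the row and column sums of $X$, and the elementary estimate that controls these sums also supplies the common in-neighbors.

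The ingredients have precedents. That nearly balanced degrees and a crude connectivity bound suffice for \cref{eq:main} is already visible in \cite[Appendix B]{Cal26}. For unweighted digraphs, Aksoy, Chung, and Peng \cite{ACP16} bound the ratio of the extreme stationary probabilities under conditions on degrees and discrepancy. Evaluating an eigenvector equation at its extreme coordinates is a classical device for positive matrices \cite{Ost52,Min70}. The overlap that we use is the one in Dobrushin's ergodicity coefficient \cite{Dob56}, taken between columns instead of rows.

The same calculation covers the discrete-time walks.

\begin{theorem}\label{thm:P}
Let $0 \leq a < \frac12$, and suppose that $\mathcal{L}$ has a finite moment of order $2/(1-a)$. Then
\[
\max_{i \in [n]} | n \pi(i) - 1 | = o(n^{-a}) \quad \mathrm{a.s.}, \qquad \pi \in \{\pi_P, \pi_{\wh{Q}}\}.
\]
\end{theorem}

With $a = 0$, \cref{thm:Q,thm:P} imply the second result of \cite{CHR25}, Theorem 1.4 there: under a finite second moment, $\pi_P$ and $\pi_{\wh{Q}}$ are a.s.\ asymptotically uniform in total variation, as is $\pi_Q$ when $\theta$ is constant. Apart from the endpoint mentioned above, the entrywise estimate for $\pi_{\wh{Q}}$ also appears in \cite{Cal26}.

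\medskip\noindent
{\bf Open problems.} Our argument uses the largest difference between a row sum and the corresponding column sum, which a single very heavy edge can spoil. It therefore does not decide whether convergence in total variation persists for laws with infinite variance, a question raised in \cite{CHR25}. Is there a version of Lemma~\ref{lem:max} that tolerates a few badly unbalanced vertices?

\medskip\noindent
{\bf Organization.} \cref{sec:sums} contains the probabilistic estimate. \cref{sec:Q} proves the maximum principle and deduces \cref{thm:Q}. \cref{sec:P} derives \cref{thm:P}.

\section{Estimates of sums of edge weights}\label{sec:sums}

Throughout, $n \geq 2$. For $i, k, l \in [n]$ with $k \neq l$, define the row sums, column sums, and column overlaps
\begin{equation}\label{eq:sums}
R_i = \sum_{j \in [n]} X_{i,j}, \qquad C_i = \sum_{j \in [n]} X_{j,i}, \qquad G_{k,l} = \sum_{j \in [n]} \min\{X_{j,k}, X_{j,l}\}.
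\end{equation}
There are at most $2n^2$ of these sums. Each has $n$ i.i.d.\ terms, and each term lies between $0$ and an edge weight, so one argument treats them all. For the row sums, the resulting estimate is a case of \cite[Lemma 2]{BY93}. We prove it from scratch by the standard method of truncated exponential moments, as in \cite{FN71}.

\begin{lemma}\label{lem:sums}
Let $\frac12 < b \leq 1$, and suppose that $\mathcal{L}$ has a finite moment of order $2/b$. Then, with $S$ ranging over the sums in \cref{eq:sums},
\[
\max_{i,j \in [n]} X_{i,j} = o(n^b) \quad \text{and} \quad \max_S |S - \E S| = o(n^b) \quad \mathrm{a.s.}
\]
\end{lemma}

\begin{proof}
Fix $0 < \delta < 2b - 1$ and $\eps > 0$. Let $B_n$ be the event that $X_{i,j} \leq \eps n^b$ for all $i,j \in [n]$. We have
\[
\sum_{i,j \geq 1} \P\big( X_{i,j} > \eps \max\{i,j\}^b \big) = \sum_{k \geq 1} (2k-1)\, \P\big( (X_{1,1}/\eps)^{1/b} > k \big) \leq \E \big( (X_{1,1}/\eps)^{2/b} \big) < \infty.
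\]
By the Borel--Cantelli lemma, a.s.\ only finitely many of the events on the left occur, and so $B_n$ holds for all large $n$.

Let $S = Y_1 + \dots + Y_n$ be one of the sums, and let $\lambda = \pm\, \delta (\log n)/(\eps n^b)$. The polynomial $1 + x + n^\delta x^2$ is positive for all real $x$, and by Taylor's theorem it is at least $e^x$ for $x \leq \delta \log n$. Therefore
\[
\E\big( e^{\lambda Y_j} \mathbf{1}_{\{Y_j \leq \eps n^b\}} \big) \leq \E \big( 1 + \lambda Y_j + n^\delta \lambda^2 Y_j^2 \big) \leq \exp\big( \lambda \E Y_j + n^\delta \lambda^2 \E(X_{1,1}^2) \big).
\]
On $B_n$, every $Y_j$ is at most $\eps n^b$. Multiplying over $j$, we obtain
\[
\E\big( e^{\lambda (S - \E S)} \mathbf{1}_{B_n} \big) \leq \exp\big( n^{1+\delta} \lambda^2 \E(X_{1,1}^2) \big) \leq 2
\]
for all large $n$, since $1 + \delta < 2b$. Markov's inequality, applied once for each sign of $\lambda$, gives
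\[
\P\big( \{ |S - \E S| > 4 \eps n^b/\delta \} \cap B_n \big) \leq 4 n^{-4}.
\]
This remains summable in $n$ after a union bound over $S$. A second use of the Borel--Cantelli lemma shows that, a.s., $\max_S |S - \E S| \leq 4 \eps n^b / \delta$ for all large $n$. Letting $\eps \to 0$ along a sequence proves both claims.
\end{proof}

\section{Proof of \texorpdfstring{\cref{thm:Q}}{Theorem 1.1}}\label{sec:Q}

The key lemma holds for every non-negative $n \times n$ matrix $X$. It bounds the oscillation of a solution to the balance equations in terms of the largest imbalance and the smallest overlap,
\[
\Delta = \max_{i \in [n]} |R_i - C_i| \quad \text{and} \quad \Gamma = \min_{k \neq l} G_{k,l}.
\]

\begin{lemma}\label{lem:max}
Suppose that $h \in [0,\infty)^n$ satisfies
\begin{equation}\label{eq:balance}
\sum_{j \in [n]} h_j X_{j,i} = h_i R_i, \qquad i \in [n].
\end{equation}
Then $M = \max_i h_i$ and $m = \min_i h_i$ satisfy $(M - m)\, \Gamma \leq (M + m)\, \Delta$.
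\end{lemma}

\begin{proof}
Choose $k \neq l$ with $h_k = M$ and $h_l = m$. By \cref{eq:balance} at $k$ and at $l$,
\begin{align*}
\sum_{j \in [n]} (M - h_j)\, X_{j,k} &= M (C_k - R_k) \leq M \Delta, \\
\sum_{j \in [n]} (h_j - m)\, X_{j,l} &= m (R_l - C_l) \leq m \Delta.
\end{align*}
As $M - h_j$ and $h_j - m$ are non-negative, both upper bounds persist when $X_{j,k}$ and $X_{j,l}$ are replaced by their minimum. When we then add the two lines, $h_j$ cancels, leaving $(M - m)\, G_{k,l} \leq (M + m)\, \Delta$.
\end{proof}

It remains to combine the two lemmas and normalize.

\begin{proof}[Proof of \cref{thm:Q}]
We work on the a.s.\ event of Lemma~\ref{lem:sums} with $b = 1 - a$. This event does not involve $\theta$, and all error terms below are uniform in $i$ and $\theta$. The constants $\mu = \E(X_{1,1})$ and $\gamma = \E(\min\{X_{1,1}, X_{1,2}\})$ are positive because $\P(X_{1,1} > 0) > 0$. Since $\E R_i = \E C_i = \mu n$ and $\E G_{k,l} = \gamma n$, the lemma gives
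\begin{equation}\label{eq:inputs}
\Delta = o(n^{1-a}), \qquad \Gamma = (1 + o(1))\, \gamma n, \qquad q_i/\theta_i = R_i - X_{i,i} = (1 + o(n^{-a}))\, \mu n.
\end{equation}

Let $\pi_Q$ be any invariant distribution of $Q$, and put $h_i = \theta_i \pi_Q(i)$. The equation $\pi_Q Q = 0$ is exactly \cref{eq:balance}. Hence Lemma~\ref{lem:max} yields, for large $n$,
\begin{equation}\label{eq:flat}
0 \leq 1 - \frac{m}{M} \leq \frac{2 \Delta}{\Gamma} = o(n^{-a}).
\end{equation}
In particular, once $2\Delta < \Gamma$, every invariant distribution is strictly positive. Each closed class supports an invariant distribution, so $Q$ is then irreducible and $\pi_Q$ is unique.

Now let $f_i = \pi_Q(i)/\nu(i)$. Up to a factor that does not depend on $i$, this equals $h_i$ if $\nu = \nu_\theta$, and $h_i q_i/\theta_i$ if $\nu = \nu_q$. In both cases, $\max f / \min f = 1 + o(n^{-a})$ by \cref{eq:inputs,eq:flat}. Moreover, $\min f \leq 1 \leq \max f$, because $\pi_Q$ and $\nu$ both sum to one. Thus
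\begin{equation}\label{eq:normalize}
\max_{i \in [n]} |f_i - 1| \leq \max f - \min f \leq \frac{\max f}{\min f} - 1 = o(n^{-a}),
\end{equation}
which is \cref{eq:main}.

Finally, $\|\pi_Q - \nu\|_{\mathrm{TV}} = \frac12 \sum_i \nu(i) |f_i - 1| \leq \frac12 \max_i |f_i - 1|$. This gives \cref{eq:tv} for $0 \leq a < \frac12$, as then $2/(1-a) < 4$. For $a < 0$, \cref{eq:tv} is trivial.
\end{proof}

\begin{remark}
In \cite{Cal26}, the pairs $(X_{i,j}, X_{j,i})$ with $i < j$ are i.i.d.\ and exchangeable, but the two weights in a pair may be dependent. Our proof covers this model as well. Take the diagonal weights, which do not affect $Q$, to be independent with the same marginal law, and omit the terms $j \in \{k,l\}$ from $G_{k,l}$. The omission can only decrease $\Gamma$, so Lemma~\ref{lem:max} still holds. Each sum in \cref{eq:sums} now involves at most one weight from each pair, so the proof of Lemma~\ref{lem:sums} applies, with $\E G_{k,l} = \gamma(n-2)$.
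\end{remark}

\section{Proof of \texorpdfstring{\cref{thm:P}}{Theorem 1.2}}\label{sec:P}

Both discrete-time invariant distributions can be read off from the vector $h$ of the preceding section.

\begin{proof}[Proof of \cref{thm:P}]
We keep the event and notation from the proof of \cref{thm:Q}. For large $n$, the kernels $P$ and $\wh{Q}$ are well defined and irreducible, since $Q$ is irreducible. Their entries are $P_{j,i} = X_{j,i}/R_j$ and, for $j \neq i$, $\wh{Q}_{j,i} = X_{j,i}/(R_j - X_{j,j})$. It follows from \cref{eq:balance} that
\[
\pi_P(i) \propto h_i R_i \quad \text{and} \quad \pi_{\wh{Q}}(i) \propto h_i (R_i - X_{i,i}).
\]
By Lemma~\ref{lem:sums} and \cref{eq:flat}, both right-hand sides equal $(1 + o(n^{-a}))\, M \mu n$, uniformly in $i$. For either choice of $\pi$, the vector $f_i = n \pi(i)$ therefore satisfies $\max f/\min f = 1 + o(n^{-a})$ and $\min f \leq 1 \leq \max f$. We conclude as in \cref{eq:normalize}.
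\end{proof}

\end{document}
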